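# Dependence on the Number of Stages of the LD and Gauss–Seidel Preconditioners for Radau IIA and Gauss–Nyström Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clines, Howle, and Long (2022, arXiv:2206.08991) proved that the LD and block Gauss–Seidel stage preconditioners are order optimal for a fixed number $s$ of stages, under a positivity hypothesis that they checked numerically. We prove that the two preconditioners behave very differently as $s$ grows. We treat Radau IIA methods for $u_t=-\mathcal Ku+g$ and Gauss–Legendre Nyström methods, based on indirect collocation, for $u_{tt}=-\mathcal Ku+g$, where $\mathcal K$ is self-adjoint and nonnegative. Preconditioning is from the left with exact subsolves, stages are weighted by the quadrature weights, and we take the worst case over mesh size and timestep. For the parabolic problem, the LD condition number has exact order $\sqrt s$. For the hyperbolic problem, it grows at least linearly and at most polynomially in $s$. For both problems, the block Gauss–Seidel condition number grows at least exponentially. We also prove the positivity hypothesis for these methods for every $s$.

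## 1. Introduction

The attraction of fully implicit Runge–Kutta (IRK) methods is that their order can be raised, with no loss of stability, by adding stages. This helps only if the stage equations remain tractable. Mardal, Nilssen, and Staff [8, 14] introduced block preconditioners that are order optimal, meaning that the condition number has a bound independent of the mesh size $h$ and the timestep $h_t$. Rana *et al.* [10] obtained better results with the factor $LD$ of the Butcher matrix $A=LDU$. Clines, Howle, and Long [2] extended the order-optimality theory to this preconditioner and to implicit Runge–Kutta–Nyström (IRKN) methods. In their wave experiments, block Gauss–Seidel was ineffective from four stages on, while LD continued to work. Their theory cannot explain this, because its constants depend on $s$ in an unspecified way.

The factor $LD$ also underlies the iterations of van der Houwen and de Swart [16] and van der Houwen and Messina [15], and Weiser's LU trick for deferred corrections [17]. Hoffmann and de Swart [7] proved that its diagonal is positive for a class of IRK methods that includes Radau IIA. The analyses in [3, 4, 9] reduce preconditioned spectra to families of $s\times s$ problems, which can be computed for a given $s$. Bounds that are uniform in $s$, or explicit in the eigenvalues of $A$, are known for differently structured preconditioners [11, 12]. We know of no earlier result on the growth in $s$ for LD or block Gauss–Seidel.

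In this paper, we prove that this growth is polynomial for LD and at least exponential for block Gauss–Seidel, for the two families of methods tested in [2]. The problems are
$$\partial_t^{\mu}u=-\mathcal Ku+g,\qquad \mathcal Ku=-\nabla\cdot(\alpha\nabla u)+\beta u,\qquad \mu\in\{1,2\},$$
with $\alpha>0$, $\beta\ge0$, and homogeneous Dirichlet or Neumann conditions. They include the diffusion, Pennes, wave, and Klein–Gordon equations.

Section 2 describes the discretization and the norm. Section 3 states the results, Section 4 compares them with published experiments, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Time and space discretization

We write $X\lesssim Y$ or $X=O(Y)$ for a bound with an absolute constant, and $X\asymp Y$ for a two-sided bound. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1. IRK and IRK–Nyström methods

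Let $0<c_1<\dots<c_s\le1$ be the Radau IIA nodes when $\mu=1$ and the Gauss–Legendre nodes when $\mu=2$. Let $\ell_1,\dots,\ell_s$ be the Lagrange basis, and put
$$\hat A_{il}=\int_0^{c_i}\ell_l,\qquad b_l=\int_0^1\ell_l,\qquad A=\hat A^{\mu}.$$
For $\mu=2$, $A$ is the matrix of the indirect collocation IRKN method. We also set
$$c_0=0,\qquad \delta_i=c_i-c_{i-1},\qquad j_i=\min(i,s+1-i).$$
Vectors in $\mathbb C^s$ carry the norm $\|x\|^2=\sum b_i|x_i|^2$, which is the $L^2(0,1)$ norm of the interpolating polynomial. The Euclidean norm is written $|x|$.

### 2.2. Finite element discretization

Let $M$ and $F$ be the mass and stiffness matrices. We use only that they are symmetric, with $M$ positive definite and $F$ positive semidefinite. The stage matrix and its preconditioner are
$$\mathcal A_h=I\otimes M+h_t^\mu A\otimes F,\qquad \mathcal P_h=I\otimes M+h_t^\mu P\otimes F.$$
Block Gauss–Seidel takes $P=P_{GSL}$, the lower triangular part of $A$. The LD preconditioner takes $P=P_{LD}=LD$, where $A=LDU$, the factors $L$ and $U$ are unit triangular, and $D=\operatorname{diag}(d_k)$.

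We measure stage vectors by $\sum_i b_i\,k_i^T(M+h_t^\mu F)k_i$. In an eigenbasis of $M^{-1}F$, the operator $\mathcal P_h^{-1}\mathcal A_h$ is an orthogonal sum of the matrices
$$G(\lambda)=(I+\lambda P)^{-1}(I+\lambda A),$$
where $\lambda\ge0$ runs over the eigenvalues of $h_t^\mu M^{-1}F$. Define
$$\kappa_s(P)=\sup_{\lambda\ge0}\|G(\lambda)\|\,\sup_{\lambda\ge0}\|G(\lambda)^{-1}\|,\qquad \kappa_s^\infty(P)=\|P^{-1}A\|\,\|A^{-1}P\|.$$
Then $\kappa(\mathcal P_h^{-1}\mathcal A_h)\le\kappa_s(P)$ for every mesh and timestep. When the mesh is refined with $h_t$ fixed, the largest $\lambda$ tends to infinity, and so $\liminf\kappa(\mathcal P_h^{-1}\mathcal A_h)\ge\kappa_s^\infty(P)$.

## 3. Analysis of the preconditioners

We begin with the pivots.

**Theorem 3.1.** *For both families of Section 2.1 and every $s\ge1$, the factorization $A=LDU$ exists and $d_k\gtrsim\delta_k^\mu$ for all $k$. Uniformly in $s$,*
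$$d_k/\delta_k^{\mu}=(e/\pi)^\mu+O(j_k^{-1/2}\log j_k)\qquad\text{as }j_k\to\infty .$$

Positivity for $\mu=1$ is due to [7]. For $\mu=2$, the theorem supplies the weak positive definiteness of $P_{LD}$ that was assumed in [2]. The corresponding properties of $A$ and $P_{GSL}$ are verified in Appendices D and E. Our main results are the following.

**Theorem 3.2 (LD, parabolic problems).** *For the Radau IIA methods,*
$$\sqrt s\lesssim\kappa_s^\infty(P_{LD})\le\kappa_s(P_{LD})\lesssim\sqrt s .$$

**Theorem 3.3 (LD, hyperbolic problems).** *There is an absolute constant $p$ such that, for the Gauss–Legendre IRKN methods with $A=\hat A^2$,*
$$s\lesssim\kappa_s^\infty(P_{LD})\le\kappa_s(P_{LD})\lesssim s^{p}.$$

**Theorem 3.4 (Gauss–Seidel).** *There is an absolute constant $\epsilon_0>0$ such that, for both families of Section 2.1,*
$$\kappa_s^\infty(P_{GSL})\gtrsim e^{\epsilon_0s}.$$

The stages are unweighted in [2]. Removing the weights changes a condition number by a factor of at most $\max b_i/\min b_i=O(s)$. The separation between polynomial and exponential growth therefore holds in that norm too.

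The proofs combine an exact sign pattern with local asymptotics. After diagonal scaling, $I-U^{-1}$ is nonnegative with column sums below one, so it describes a Markov chain on the nodes. Away from the ends of $[0,1]$, the Butcher matrix is locally Toeplitz, and its triangular factors resemble classical Wiener–Hopf factors. The limiting symbol of $LD$ vanishes on the unit circle but not inside it, and the Markov structure controls this borderline zero. The limiting symbol of $P_{GSL}$ vanishes inside the circle, which forces exponential growth.

## 4. Comparison with numerical experiments

We report no new computations. The following condition numbers are from the variable coefficient experiments in [2, Tables 3 and 4].

| Problem and preconditioner | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|
| Diffusion, LD | 1.67 | 2.48 | 3.11 | 3.86 |
| Diffusion, Gauss–Seidel | 2.99 | 7.51 | 15.89 | 30.27 |
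| Wave, LD | 2.72 | 8.32 | 9.70 | 16.09 |
| Wave, Gauss–Seidel | 5.50 | 74.71 | 1049.11 | 1776.26 |

These values come from one mesh, without stage weights, and cannot test an asymptotic exponent. They do agree with the theorems qualitatively. LD deteriorates far more slowly than Gauss–Seidel, and it deteriorates faster for waves than for diffusion.

## 5. Conclusions

For self-adjoint problems discretized by Radau IIA or Gauss–Nyström methods, the advantage of LD over block Gauss–Seidel is a difference between polynomial and exponential growth in the number of stages. LD is nevertheless not uniformly well conditioned in $s$.

We have not determined the exponent in Theorem 3.3. Our results concern condition numbers, which control conjugate gradients on the normal equations but do not by themselves control GMRES. Advective terms and inexact subsolves are also outside the present analysis.

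## Appendix A. Estimates for the nodes

Throughout the appendices, $T=LD$, $\langle n\rangle=1+|n|$, and "large" means larger than an absolute constant.

Let $\omega$ be the polynomial of degree $s$ with zeros $c_1,\dots,c_s$ and $\omega(0)=1$. Then $\omega'(c_i)$ has sign $(-1)^i$. We use these classical facts about Jacobi polynomials [13, §§4.2, 8.1, 8.9, 15.3]:
$$t(1-t)\omega''+(1-\mu t)\omega'+s(s+\mu-1)\omega=0,\qquad b_i\,\omega'(c_i)^2=\frac1{c_i(1-c_i)^{\mu-1}},\tag{A.1}$$
$$b_i\asymp\delta_i\asymp j_i/s^2,\qquad c_i\asymp i^2/s^2,\qquad 1-c_{i-1}\asymp(s+1-i)^2/s^2.\tag{A.2}$$

For large $j_i$, substitute $t=c_i+x\pi\sqrt{c_i(1-c_i)}/s$. On bounded $x$-intervals, (A.1) becomes $y''+\pi^2y=O(1/j_i)(|y|+|y'|)$. Gronwall's inequality gives
$$\delta_i=\frac\pi s\sqrt{c_i(1-c_i)}\,\bigl(1+O(1/j_i)\bigr),\qquad \frac{\omega(c_i+\delta_ix)}{\delta_i\omega'(c_i)}=\frac{\sin\pi x}{\pi}+O(1/j_i)\ \text{ in }C^1[-3,3].\tag{A.3}$$
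Using (A.1) and (A.2) when $j_i$ is bounded, we obtain for all $i<s$
$$\delta_{i+1}/\delta_i=e^{O(1/j_i)},\qquad \omega'(c_{i+1})/\omega'(c_i)=-e^{O(1/j_i)}.\tag{A.4}$$

The matrix $\hat A^{-1}$ differentiates polynomials of degree at most $s$ that vanish at $0$. With $\Pi=\operatorname{diag}(c_i\omega'(c_i))$, the Lagrange formula and (A.1) give
$$(\Pi^{-1}\hat A^{-1}\Pi)_{il}=\frac1{c_i-c_l}\quad(i\ne l),\qquad
(\Pi^{-1}\hat A^{-1}\Pi)_{ii}=\begin{cases}\frac1{2c_i}+\frac{s^2}2\mathbf 1_{i=s},&\mu=1,\\[2pt] \frac1{2c_i(1-c_i)},&\mu=2.\end{cases}\tag{A.5}$$
It maps the nodal values of a polynomial $q$ of degree less than $s$ to those of $q'-q(0)\omega'$. The $L^2$ Markov inequality, together with $|q(0)|\le s\|q\|$ and $\|\omega'\|\lesssim s$, shows that $\|\hat A^{-1}\|\lesssim s^2$.

For $\mu=1$, let $w_i$ be the indicator of $[c_{i-1},c_i]$ and let $w$ be the indicator of $[-1,0]$. For $\mu=2$, let $w_i$ be the hat function on $c_{i-1},c_i,c_{i+1}$ and let $w(x)=(1-|x|)_+$. Define
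$$H_i(f)=\frac{\int w_if}{\delta_i\omega'(c_i)},\qquad H_{il}=H_i\Big(\frac{\omega}{t-c_l}\Big),\qquad \eta_n=\int\frac{w(x)\sin\pi x}{\pi(x+n)}\,dx,\qquad E_{il}=H_{il}-\eta_{i-l}.$$

**Lemma A.1.** *Let $j=j_k$ be large and let $|i-k|\le j/4$.*

1. *If $|l-k|>j/2$, then $|H_{il}|+|\eta_{i-l}|\lesssim j^{-\mu}$.*
2. *If $|l-k|\le j/2$, then $|E_{il}|\lesssim j^{-1}\langle i-l\rangle^{1-\mu}$.*
3. *If $\mu=2$, then $H_i(\omega')=4/\pi^2+O(1/j)$, and $|E_{i,l+1}-E_{il}|\lesssim j^{-1}\langle i-l\rangle^{-2}$ for $|l-k|\le j/2$.*

*Proof.* The estimate for $H_i(\omega')$ and the cases $|i-l|\le2$ follow directly from (A.3). Otherwise put $X_l=(c_i-c_l)/\delta_i$, and define $\eta(X)$ by the integral for $\eta_n$ with $n$ replaced by $X$. By (A.3),
$$H_{il}=\eta(X_l)+\tilde\eta_i(X_l),\qquad |\tilde\eta_i^{(m)}(X)|\lesssim j^{-1}|X|^{-1-m},\qquad |\eta^{(m)}(X)|\lesssim|X|^{-\mu-m}\quad(m\le2).$$
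For $\mu=2$, the last bound uses $\int w\sin\pi x=0$. In case 1 we have $|X_l|\gtrsim j$. In the other cases, with $n=i-l$, (A.4) gives $|X_l|\asymp|n|$, $X_l=n+O(n^2/j)$, and $X_l-X_{l+1}=1+O(|n|/j)$. The mean value theorem completes the proof. ∎

Let $\Phi$ be the outer function in the unit disk with $\Phi(0)>0$ and
$$|\Phi(e^{\mathrm i\theta})|=\frac{\theta}{2\sin(\theta/2)},\qquad|\theta|\le\pi .$$
Averaging the logarithm gives $\Phi(0)=\pi/e$. The Fourier coefficients of $\log|\Phi|$ are $O(n^{-2})$. Such sequences form a Banach algebra under convolution, so every fixed real power of $\Phi$ has Taylor coefficients $O(n^{-2})$. Integrating the Fourier series of $e^{-\mathrm ix\theta}$ against $w(x)$ gives, for $\zeta=e^{\mathrm i\theta}$ and $|\theta|<\pi$,
$$\sum_n\eta_n(-\zeta)^n=\begin{cases}e^{\mathrm i\theta/2}/|\Phi(\zeta)|,&\mu=1,\\ 1/|\Phi(\zeta)|^2,&\mu=2.\end{cases}\tag{A.6}$$
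For $\mu=2$ it follows that $\sum\eta_n=4/\pi^2$. Pairing $x$ with $-x$ in the integral also shows that $-\eta_n\asymp n^{-2}$ for $n\neq0$.

## Appendix B. Proof of Theorem 3.1

### B.1. The sign pattern

Identify a vector with its interpolating polynomial $a$, of degree less than $s$. Then $Aa$ consists of the nodal values of the polynomial $u$ defined by $u(0)=0$ and
$$u'=a\quad(\mu=1),\qquad\qquad u'=\int_0^ta+\vartheta\omega\quad(\mu=2),$$
where $\vartheta$ is chosen so that $\deg u\le s$. Write $a/\omega=\sum_l r_l/(t-c_l)$. For $\mu=2$ we have $\vartheta=u'(0)=-s^{-1}\sum_l r_l$.

Suppose that the leading minors of $A$ of order less than $k$ are nonzero. Then there is a unique $a$ with
$$r_k=1,\qquad r_l=0\ \ (l>k),\qquad u(c_i)=0\ \ (i<k).\tag{B.1}$$
The nodal values of $a/\omega'(c_k)$ and $u/\omega'(c_k)$ are the $k$th columns of $U^{-1}$ and $T$, and $d_k=u(c_k)/a(c_k)$. Put $N_{lk}=-r_l$ for $l<k$, and $N_{lk}=0$ otherwise. The next lemma shows by induction that the factorization exists. It then satisfies
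$$U^{-1}=\operatorname{diag}(\omega'(c_i))\,(I-N)\operatorname{diag}(\omega'(c_i))^{-1}.$$

**Lemma B.1.** *We have $N_{lk}>0$ for $l<k$, $\sum_lN_{lk}<1$, and*
$$d_k\ge\int_{c_{k-1}}^{c_k}(c_k-t)^{\mu-1}\ell_k(t)\,dt>0.$$
*For $\mu=1$ we also have $\sum_lN_{lk}/c_l<1/c_k$.*

*Proof.* Let $\mu=1$. By Rolle's theorem, $a$ has a zero $\xi_i\in(c_{i-1},c_i)$ for each $i<k$. Thus
$$\frac a\omega=\Big(\sum_l r_l\Big)\frac{\prod_{i<k}(t-\xi_i)}{\prod_{i\le k}(t-c_i)}.$$
The residue at $c_k$ shows that $\sum r_l>0$. Interlacing makes the other residues negative. The value at $t=0$ is also negative, which is the last assertion.

Let $\mu=2$, so that $u''=a+\vartheta\omega'$. We count zeros with multiplicity. If $\vartheta=0$, then $u$ has $k+1$ zeros in $[0,c_{k-1}]$. Then $u''=a\ne0$ has $(k-1)+(s-k)$ zeros, which is more than its degree. So $\vartheta\neq0$, and in the following four steps we rescale $a$ and $u$ to make $\vartheta=1$. Put $Q=u/(t\omega)$. This function is regular on $[0,c_k)$, and $Q(0)=1$.

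*Step 1: $Q>0$ on $[0,c_k)$ and $u(c_k)\ne0$.* Otherwise $u$ has $k+1$ zeros in $[0,c_k]$, which is impossible if $k=s$. For $k<s$, let $\xi$ be the first positive zero of $u'$. Then $u''$ has $k-1$ zeros in $[\xi,c_k]$. The values $u''(c_l)=\omega'(c_l)$ alternate for $l>k$, giving $s-k-1$ more zeros beyond $c_{k+1}$. These are all the zeros of $u''$. Since $u'(0)>u'(\xi)$, we have $u''<0$ on $[0,\xi)$. Hence $u''(c_{k+1})$ has sign $(-1)^k$, whereas $\omega'(c_{k+1})$ has the opposite sign. This is a contradiction.

*Step 2: $r_k<0$.* For $1\le i<k$, the integral $\int_0^{c_i}a=u'(c_i)$ has sign $(-1)^i$ by Step 1. So $a$ takes that sign somewhere in $(c_{i-1},c_i)$. The polynomial $a/\prod_{l>k}(c_l-t)$ has degree $k-1$. It is positive near $-\infty$, because $a$ and $-\omega'$ have the same leading term. All its zeros therefore lie to the left of $c_{k-1}$, and $a$ has sign $(-1)^{k-1}$ on $[c_{k-1},c_k]$.

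*Step 3: $Q$ increases on $[0,c_k)$.* For $\nu\ge1$, put $y=u-\nu t\omega$. By (A.1),
$$y''(c_l)/\omega'(c_l)=r_l+1-\nu/(1-c_l)<0\qquad(l\ge k).$$
So $y''$, which has degree $s-1$, has $s-k$ zeros beyond $c_k$. Hence $y=t\omega(Q-\nu)$ has at most $k+1$ zeros in $[0,c_k)$, and $Q$ takes the value $\nu$ at most once there. Since $Q(0)=1$ and $Q\to+\infty$ at $c_k$, the claim follows.

*Step 4.* For $l<k$, (A.1) now gives
$$r_l=2c_lQ'(c_l)+Q(c_l)/(1-c_l)-1>0.$$
Also $\sum r_l=-s$. Division by $r_k<0$ gives the assertions about $N$.

It remains to bound $d_k$. For either $\mu$, the normalization (B.1) gives
$$\frac{a(t)}{a(c_k)}=\ell_k(t)\varphi(t),\qquad \varphi(t)=1-\sum_lN_{lk}\frac{t-c_k}{t-c_l},\tag{B.2}$$
and $1\le\varphi(t)\le\delta_k/(t-c_{k-1})$ on $(c_{k-1},c_k)$. For $\mu=1$, integrate (B.2) over this interval. For $\mu=2$, use
$$u(c_k)=\delta_k\int_0^{c_{k-1}}a+\int_{c_{k-1}}^{c_k}(c_k-t)a+\vartheta\int_{c_{k-1}}^{c_k}\omega ,$$
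whose nonzero terms all have the sign of $a(c_k)$ by Step 2. ∎

If $j_k$ is bounded, then $\max|\ell_k|\le s\sqrt{b_k}\lesssim1$, and Markov's inequality gives $\max|\ell_k'|\lesssim s^2$. Lemma B.1 then gives $d_k\gtrsim\delta_k^\mu$. For $\mu=1$, (B.2) also gives $d_k\lesssim\delta_k$, since $\ell_k(c_{k-1})=0$ if $k>1$ and $\varphi=1$ if $k=1$. For the rest of this appendix, $j=j_k$ is large and $a$ satisfies (B.1).

### B.2. Radau IIA pivots

Here $H_i(a)=0$ for $i<k$, and $H_k(a)=d_k/\delta_k$. Since $\sum|r_l|\le2$, Lemma A.1 gives
$$\sum_l\eta_{k-n-l}\,r_l=(d_k/\delta_k)\mathbf 1_{n=0}+O(1/j),\qquad0\le n\le j/4.\tag{B.3}$$
Let $\sum g_n\zeta^n=(\Phi(\zeta)/(1+\zeta))^{1/2}$. This function belongs to the Hardy space $H^1$, and $|g_n|\lesssim\langle n\rangle^{-1/2}$. Its product with the bounded symbol (A.6) is $((1+\zeta^{-1})\Phi(\zeta^{-1}))^{-1/2}$. Therefore
$$\sum_{n\ge0}(-1)^ng_n\eta_{m-n}=\Phi(0)^{-1/2}\,\mathbf 1_{m=0}\qquad(m\ge0).$$
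The terms with $n>j/4$ contribute $O(j^{-1/2}\log j)$, uniformly in $m$. Multiply (B.3) by $(-1)^ng_n$ and sum. Since $g_0=\Phi(0)^{1/2}$, we obtain $d_k/\delta_k=e/\pi+O(j^{-1/2}\log j)$.

### B.3. Nyström columns

Define a random jump length $Y$ by $\Pr(Y=n)=N_{k-n,k}$ for $1\le n<k$, and $\Pr(Y=\infty)=1-\sum_lN_{lk}=-s\vartheta$.

**Lemma B.2.** $\mathbb E\min(Y,j)\lesssim1$.

*Proof.* For $i\le k-2$, the quantity $H_i(u'')$ is a multiple of a second difference of $u$ at three of its zeros, so it vanishes. Thus $H_i(a)=-\vartheta H_i(\omega')\ge0$ for $k-j/4\le i\le k-2$.

Fix a smooth $\psi\ge0$ supported in $[1/2,3]$ and equal to $1$ on $[1,2]$. For $4\le m\le m_0:=j/20$, put
$$\Psi(n)=\sum_i\psi\Big(\frac{k-i}m\Big)H_{i,k-n},\qquad\Psi(\infty)=0.$$
The preceding inequality gives $\mathbb E\Psi(Y)\le\Psi(0)$. We claim that $\Psi(n)=\nu_n\psi(n/m)+\rho(n)$, where $\nu_n\ge1/3$ and
$$|\rho(n)-\rho(0)|\lesssim\frac{\min(n,m)}{m^2},\qquad\rho(0)\le-\frac1{Cm}+\frac Cj,\qquad|\rho(n)|\lesssim\frac m{n^2}+\frac1j\quad(n\ge4m).\tag{B.4}$$

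For $n>j/2$, Lemma A.1 gives $|\Psi(n)|\lesssim m/j^2$. For $n\le j/2$, split $H$ into $\eta$ and $E$. Since $\eta$ is even and $O(n^{-2})$, its contribution is $(4/\pi^2)\psi(n/m)+O(1/m)$. Since $\psi$ is Lipschitz, the contribution of $E$ is $O(j^{-1}\log j)\psi(n/m)+O(1/j)$. This gives the decomposition with $|\rho|\lesssim1/m$.

For $n\le m/4$, each of the $O(m)$ terms of $\Psi(n)-\Psi(0)$ is $O(n/m^3)$ by Lemma A.1. This proves the first bound in (B.4). The other two follow from $-\eta_n\asymp n^{-2}$ and the bound on $E$.

We now have
$$\tfrac13\Pr(m\le Y\le2m)\le\mathbb E[\rho(0)-\rho(Y)].\tag{B.5}$$
Put $Y_0=\min(Y,m_0)$. Multiply (B.5) by $m$ and sum over dyadic $m$. The first bound in (B.4) and Jensen's inequality give
$$\mathbb E[Y;\,Y\le m_0]\lesssim1+\mathbb E\sum_m\min(Y_0/m,1)\lesssim1+\log\mathbb EY_0.$$
Next take $m=\epsilon j$, with $\epsilon$ a small absolute constant. By (B.4), $\rho(0)-\rho(n)$ is at most $-1/j$ for $n>m_0$, and at most $Cn/j^2$ otherwise. So (B.5) gives $j\Pr(Y>m_0)\lesssim\mathbb E[Y;\,Y\le m_0]$. Hence $\mathbb EY_0\lesssim1+\log\mathbb EY_0$, which proves the lemma. ∎

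Let $S$ be the lower shift matrix, and put
$$\Delta=\operatorname{diag}(\delta_i),\qquad Z=(I-S)\Delta^{-1}(I-S),\qquad\chi_i=\frac i{s+1-i}.$$
Note that $\log(\chi_{i+1}/\chi_i)\asymp1/j_i$. By (A.4), for $i\ge k$ the ratios $\delta_i/\delta_k$ and $|\omega'(c_i)/\omega'(c_k)|$, and their reciprocals, are at most $(\chi_i/\chi_k)^C$.

**Lemma B.3.** *On the principal block $J<i,k\le s-J$, with $J$ large,*
$$ZT=\big(\Phi(0)^{-1}\Phi(S)^{-1}(I+S)+R\big)\Delta,\qquad\sum_{i\ge k}|R_{ik}|\Big(\frac{\chi_k}{\chi_i}\Big)^{K_0}\lesssim\frac1{j_k}.\tag{B.6}$$
*Here $R$ is lower triangular, and $K_0$ and the implied constant are independent of $J$ and $s$.*

*Proof.* Integration by parts gives
$$(ZT)_{i+1,k}=\frac{\delta_i\omega'(c_i)}{\omega'(c_k)}H_i(u'').\tag{B.7}$$
Put $h_i=H_i(u'')$ for $|i-k|\le j/4$, and $h_i=0$ otherwise. Let $\tilde r$ be $r$ restricted to $l\ge k-m_0$. Then
$$\tilde r=\tau e_k+\sum_{l\ge k-m_0}N_{lk}(e_k-e_l),\qquad \tau=\Pr(Y>m_0).$$
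Lemma B.2 gives $s|\vartheta|\le\tau\lesssim1/j$ and $\sum_{l\ge k-m_0}(k-l)N_{lk}\lesssim1$.

By Lemma A.1, each of $E\tilde r$, $H(r-\tilde r)$, and $\vartheta H_i(\omega')$ has $\ell^1$ norm $O(1/j)$ on $|i-k|\le j/4$. The same is true of $\eta*\tilde r$ outside that range. Hence
$$h=\eta*\tilde r+O(1/j)\quad\text{in }\ell^1(\mathbb Z).$$
We have $h_i=0$ for $i\le k-2$. The expression for $\tilde r$ and the bound $|\eta_n-\eta_{n+1}|\lesssim\langle n\rangle^{-3}$ then give $\sum|i-k||h_i|\lesssim1$.

Write $\hat h(\zeta)=\sum h_i(-\zeta)^{i-k}$, and define $\hat r$ from $\tilde r$ in the same way. By (A.6),
$$\Phi(\zeta)\hat h(\zeta)=\hat r(\zeta)/\Phi(\zeta^{-1})+O(1/j)$$
in the $\ell^1$ norm of the coefficients. The left side contains only powers $\zeta^n$ with $n\ge-1$. The quotient on the right contains only powers with $n\le0$. It has constant term $1/\Phi(0)$ and value $O(1/j)$ at $\zeta=-1$. Both sides therefore equal $(1+\zeta^{-1})/\Phi(0)+O(1/j)$.

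The factor in (B.7) is $(-1)^{i-k}\delta_k(1+O(|i-k|/j))$. Together with the first moment bound on $h$, this proves (B.6) for the rows with $i\le k+j/4$.

For larger $i$, we have $t-c_k\gtrsim j\delta_k$ on the support of $w_i$. There (B.2) and Lemma B.2 give $0<\varphi(t)\lesssim1/j$. By (A.3), $|H_i(u'')|\lesssim j^{-2}(1+\delta_i/\delta_k)$, and so
$$|(ZT)_{i+1,k}|\lesssim\delta_kj^{-2}(\chi_i/\chi_k)^C.$$
Take $K_0=C+2$ and use $\sum_{i\ge k}(\chi_k/\chi_i)^2\lesssim j$. The corresponding tail of $(1+\zeta)/\Phi(\zeta)$ also has $\ell^1$ norm $O(1/j)$. ∎

The diagonal of (B.6) reads $d_k/\delta_k^2=(e/\pi)^2+O(1/j_k)$. This completes the proof of Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.2

Conjugate all matrices by $\operatorname{diag}(\sqrt{c_i}\,\omega'(c_i))$, keeping their names. By (A.1), the norm becomes Euclidean. Write $\tilde N=I-U^{-1}$, so that $\tilde N_{lk}=N_{lk}\sqrt{c_k/c_l}\ge0$. Put $\gamma_i=c_i^{-1/2}$ and $\Gamma=\operatorname{diag}(c_i)$. Formula (A.5) gives
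$$A^{-1}+A^{-T}=\gamma\gamma^T+s^2e_se_s^T,\qquad A^{-1}\Gamma+\Gamma A^{-T}=I+s^2e_se_s^T.\tag{C.1}$$
In particular $A$ is accretive, meaning that $A+A^T$ is positive semidefinite. With Theorem 3.1, this shows that $\kappa_s$ is finite for each $s$. We may therefore assume that $s$ is large.

**Rows of $U$.** Lemma B.1 says that $\tilde N^T\gamma\le\gamma$. Since $\gamma$ is decreasing, the column sums of $\tilde N$ are at most one. Moreover, the numbers $\tilde N_{lk}\gamma_l/\gamma_k$ are the transition probabilities, from $k$ to $l$, of a strictly decreasing Markov chain with killing. The probability that this chain visits $k$ when started at $m$ is $U_{km}\gamma_k/\gamma_m$. Thus
$$0\le U_{km}\le\gamma_m/\gamma_k\le1\qquad(m\ge k).$$

Let $\varrho_k$ be row $k$ of $U$, and put $y=U\gamma$ and $z=sUe_s$. The row $\varrho_kA^{-1}$ is row $k$ of the lower triangular matrix $T^{-1}$. Evaluating the quadratic forms (C.1) on $\varrho_k$ therefore gives
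$$2/d_k=y_k^2+z_k^2,\qquad2c_k/d_k=|\varrho_k|^2+z_k^2.$$
Consequently
$$y_k^2=\frac{2(1-c_k)}{d_k}+|\varrho_k|^2,\qquad z_k^2=\frac{2c_k}{d_k}-|\varrho_k|^2,\qquad|\varrho_k|^2\le\sqrt{c_k}\,y_k\le\sqrt{2c_k/d_k}.\tag{C.2}$$

**The lower bound.** For $s/3\le k\le2s/3$, (C.2) gives $y_k\gtrsim\sqrt s$. These entries of $U\gamma$ involve only the $\gamma_m$ with $m\ge s/3$, which form a vector of norm $O(\sqrt s)$. Hence $\|U\|\gtrsim\sqrt s$. Since $T^{-1}A=U$ and $\|U^{-1}\|\ge1$, the lower bound follows.

**Coercivity.** For large $j_k$, both $c_k/d_k$ and $(1-c_k)/d_k$ are $\gtrsim j_k$. By (C.2),
$$y_k=\sqrt{2(1-c_k)/d_k}+O(1),\qquad z_k=\sqrt{2c_k/d_k}+O(1).$$
Define $x_k=(e\,y_kz_k/(2s))^{1/2}$ for all $k$. For large $j_k$, Theorem 3.1 and (A.3) give
$$x_k=1+O(j_k^{-1/2}\log j_k),\qquad\gamma_k/y_k\asymp j_k^{-1/2}.$$
We have $\tilde Ny=y-\gamma$ and $\tilde Nz\le z$. The Cauchy–Schwarz inequality then yields $(\tilde Nx)_k\le x_k(1-\gamma_k/y_k)^{1/2}$.

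Split the indices into three blocks: $k\le J$, then $J<k\le s-J$, then $k>s-J$. Let $v$ be real and supported on the middle block. As in the Schur test, the bound on the column sums gives
$$\sum_kx_k(\tilde N^Tv)_k^2\le\sum_k(\tilde Nx)_kv_k^2.\tag{C.3}$$
It follows that $2v^T\tilde Nv\le\sum_k((\tilde Nx)_k+x_k^{-1})v_k^2$. Now $x_k+x_k^{-1}=2+O(j_k^{-1}\log^2j_k)$, and this error is much smaller than $\gamma_k/y_k$. For a sufficiently large absolute $J$, we conclude that
$$v^T(I-\tilde N)v\gtrsim\sum_kj_k^{-1/2}v_k^2\ge s^{-1/2}|v|^2.\tag{C.4}$$

**The outer blocks.** In the first block, $|\varrho_k|\lesssim1$ by (C.2). The same holds in the third block, where $\varrho_k$ has at most $J$ nonzero entries. We have $0\le\tilde N\le U$ entrywise, and the columns of $\tilde N$ have norm at most one. Together with (C.3), these facts give $\|\tilde N\|\lesssim1$.

Put $\Lambda=T^{-1}=UA^{-1}$. Its rows in the outer blocks have norm $O(s^2)$, and its diagonal entries there are $\asymp s^2$. These blocks are triangular and of fixed size, so
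$$\|(\Lambda_{11}+\lambda)^{-1}\|+\|(\Lambda_{33}+\lambda)^{-1}\|\lesssim(s^2+\lambda)^{-1}.\tag{C.5}$$

**The upper bound.** From $T=A(I-\tilde N)$ we obtain
$$G(\lambda)^{-1}=I-\lambda(A^{-1}+\lambda)^{-1}\tilde N,\qquad G(\lambda)=I+\lambda(\Lambda+\lambda)^{-1}U\tilde N.$$
Accretivity gives $\|G(\lambda)^{-1}\|\lesssim1$. It remains to show, for $\lambda>0$, that
$$(\Lambda+\lambda)v=\lambda Uf\quad\text{implies}\quad|v|\lesssim\sqrt s\,|f|.$$

Write $v=(v_1,v_2,v_3)$ in blocks. The outer blocks of $Uf$ have norm $O(|f|)$, so (C.5) gives $|v_1|\lesssim|f|$. Let a prime denote restriction to the first two blocks. Triangularity gives $\Lambda'=U'(A')^{-1}$, and hence
$$\big(\lambda^{-1}(A')^{-1}+I-\tilde N'\big)v'=(I-\tilde N')(Uf)'.$$
The right side is $f'$ plus a submatrix of $\tilde N$ applied to $(Uf)_3$, so it has norm $O(|f|)$. The matrix $(A')^{-1}$ is accretive. Testing with $v'$ and using (C.4) gives
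$$s^{-1/2}|v_2|^2\lesssim(|f|+|v_1|)\,|v'|.$$
Thus $|v'|\lesssim\sqrt s\,|f|$. Finally, the third block row and (C.5) give $|v_3|\lesssim|f|+|v'|$. ∎

## Appendix D. Proof of Theorem 3.3

**The lower bound.** Restrict to the block $s/4\le k\le3s/4$, on which $b_k$ and $|\omega'(c_k)|$ vary by bounded factors. Put $x_k=(k-s/4)/s$. Lemma B.2 gives
$$0\le((I-N)^Tx)_k\le s^{-1}\,\mathbb E\min(Y,s)\lesssim1/s.$$
Since $|x|\asymp\sqrt s$, the inverse of this block has norm $\gtrsim s$. By triangularity, $\|U\|\gtrsim s$. Also $\|U^{-1}\|\ge1$.

**The bound on $G^{-1}$.** By (A.5), $\Pi^{-1}\hat A^{-1}\Pi$ is a skew-symmetric matrix plus a diagonal matrix with entries at least $2$. Hence $\|(\hat A^{-1}\pm\mathrm i\sqrt\lambda)^{-1}\|\lesssim s^C$. In particular, $A$ has no eigenvalue in $(-\infty,0]$. Factoring $I+\lambda\hat A^2$ gives $\|(I+\lambda A)^{-1}\|\lesssim s^C$. Lemma B.1 gives $\|U^{-1}\|\lesssim s^C$, and so
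$$\|G(\lambda)^{-1}\|=\|U^{-1}+(I+\lambda A)^{-1}(I-U^{-1})\|\lesssim s^C.$$

**The bound on $G$.** We need the following positivity property.

**Lemma D.1.** *On the unit circle, $\operatorname{Re}[(1-\zeta)\Phi(\zeta)]\gtrsim\operatorname{Re}(1-\zeta)$.*

*Proof.* Let $\zeta=e^{\mathrm i\theta}$ with $0<\theta<\pi$. An outer function that is positive at $0$ and has even log-modulus $f$ has argument
$$\frac{\sin\theta}{\pi}\int_0^\pi\frac{f(\phi)-f(\theta)}{\cos\phi-\cos\theta}\,d\phi .$$
For $\Phi$, the function $f$ is increasing, so $\arg\Phi\le0$. For $(1+\zeta)\Phi$ we have $f(\phi)=\log(\phi\cot(\phi/2))$. Its derivative with respect to $\cos\phi$ is $(\phi-\sin\phi)/(\phi\sin^2\phi)\gtrsim1$. Thus $\theta/2+\arg\Phi\gtrsim\sin\theta$.

It follows that $(1-\zeta)\Phi$ has modulus $\theta$ and argument in $[-\pi/2+C^{-1}\sin\theta,\,0]$. Its real part is therefore $\gtrsim\theta\sin\theta$. Near $\theta=\pi$, use continuity and $2\Phi(-1)=\pi$. ∎

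We now show that
$$(1+\lambda)\|(I+\lambda T)^{-1}\|\lesssim s^C\qquad(\lambda\ge0).\tag{D.1}$$
First restrict all matrices to the block $J<k\le s-J$, extending vectors by zero on the left. Let $(I+\lambda T)v=f$, and put $\dot v=\Delta^{-1}(I-S)v$. Multiply the equation by $\Phi(0)\Phi(S)Z$. By Lemma B.3,
$$\Phi(0)\Phi(S)(I-S)\dot v+\lambda\Delta(I+S)v+\lambda\Delta\tilde Rv=\tilde f,\qquad|\tilde f|\lesssim s^2|f|,\tag{D.2}$$
where
$$\tilde R=\Delta^{-1}S\Delta-S+\Phi(0)\Delta^{-1}\Phi(S)R\Delta.$$
The coefficients of $\Phi$ are summable and $\chi$ is increasing. With (A.4), this shows that $\tilde R$ satisfies the bound in (B.6) with some absolute exponent $K_1$ in place of $K_0$.

Multiply row $i$ of (D.2) by $\dot v_i$ and sum over $i\le n$. Apply Lemma D.1 and Parseval's identity to $\dot v$ truncated at $n$. The first term is then
$$\gtrsim\sum_{i\le n}(\dot v_i-\dot v_{i-1})\dot v_i\ge\tfrac12\dot v_n^2.$$
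The second term telescopes to $\lambda v_n^2$. Hence
$$\dot v_n^2+\lambda v_n^2\lesssim\sum_{i\le n}|\tilde f_i\dot v_i|+\lambda\sum_{k\le i\le n}|\tilde R_{ik}|\,|v_k|\,|v_i-v_{i-1}|.$$

For $K>K_1$, put $V=\max|v_i|\chi_i^{-K}$ and $W=\max|\dot v_i|\chi_i^{-K}$. With a constant independent of $K$ and $J$, the double sum is
$$\lesssim V^2\chi_n^{K+K_1}\sum_{J<k\le n}\frac{\chi_k^{K-K_1}}{j_k}\lesssim V^2\chi_n^{2K}\Big(\frac1{K-K_1}+\frac1J\Big).$$
The last step uses $1/j_k\lesssim\log(\chi_{k+1}/\chi_k)$ for $k<n$.

Divide by $\chi_n^{2K}$, maximize over $n$, and fix $K$ and $J$ large enough to absorb this term. We obtain
$$W^2+\lambda V^2\lesssim s^C|f|\,W.$$
Each of $V$ and $W$ is $O(s^C)$ times the other. So $(1+\lambda)V\lesssim s^C|f|$, which is (D.1) for the middle block.

The full matrix $(I+\lambda T)/(1+\lambda)$ has entries $O(s^C)$, because $T=AU^{-1}$. Its diagonal entries are $\gtrsim s^{-4}$ by Theorem 3.1. Its two outer diagonal blocks have fixed size, so their inverses have norm $O(s^C)$. Block substitution proves (D.1), and the same bounds cover the finitely many $s\le2J$. Since $\|I+\lambda A\|\lesssim(1+\lambda)s^C$, we conclude that $\|G(\lambda)\|\lesssim s^C$. ∎

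## Appendix E. Proof of Theorem 3.4

Write $P=P_{GSL}$. The $W$-transformation [6, §IV.5] gives $\hat A_{ll}=b_l/2$ for Gauss methods and $\hat A_{ll}=b_l(1+\mathsf P_{s-1}(2c_l-1)^2)/2$ for Radau IIA methods. Here $\mathsf P_n$ is the Legendre polynomial with $\mathsf P_n(1)=1$.

For $\mu=2$, take $a=\ell_l$ in the formula for $u$ in Section B.1. Using $(t-c_l)\ell_l=\omega/\omega'(c_l)$ and $\int_0^t\omega=-t(1-t)\omega'/(s(s+1))$, we find
$$A_{il}=(c_i-c_l)\hat A_{il}+\frac{c_i(1-c_i)\,\omega'(c_i)}{s^2\,\omega'(c_l)}.\tag{E.1}$$
In particular, $P$ has a positive diagonal for both families and every $s$.

**The limiting symbol.** Consider indices $s/2\le l\le i\le3s/4$, and let $s\to\infty$. Uniformly in this range, $\mathsf P_{s-1}(2c_l-1)\to0$ and $b_l/\delta_l\to1$ [13, §§7.3, 15.3]. By (A.3) and (A.4), $\ell_l$ is uniformly bounded between these nodes, and $\ell_l(c_l+\delta_lx)\to\sin(\pi x)/(\pi x)$ locally uniformly. With (E.1), this gives $|P_{il}|\lesssim\delta_l^\mu\langle i-l\rangle^\mu$. It also gives $P_{l+n,l}/\delta_l^\mu\to f_n^{(\mu)}$ for each fixed $n$, uniformly in $l$, where
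$$f_n^{(1)}=\frac12+\int_0^n\frac{\sin\pi x}{\pi x}\,dx,\qquad f_n^{(2)}=nf_n^{(1)}+\frac{(-1)^n}{\pi^2}.$$

The function $f(\zeta)=\sum_{n\ge0}f_n^{(\mu)}\zeta^n$ is analytic in the unit disk and positive at $0$. It has a zero in $(-1,0)$ in both cases:

- For $\mu=1$, we have $f_n^{(1)}=1-(-1)^n/(\pi^2n)+O(n^{-2})$. Hence $f(\zeta)\to-\infty$ as $\zeta\downarrow-1$.
- For $\mu=2$, the first coefficients are $0.101\ldots$, $0.988\ldots$, and $2.004\ldots$. Since $0.95<f_n^{(1)}<1.09$ for $n\ge1$, the series at $\zeta=-1/5$ alternates with decreasing terms from $n=1$ on. Thus $f(-1/5)<0.102-0.197+0.081<0$.

**Exponential growth.** Choose $\rho<1$ such that $f$ has no zero on $|\zeta|=\rho$ and has $\nu\ge1$ zeros inside that circle. Let $P'$ be the principal block of $P$ of size $n=\lfloor\epsilon s\rfloor$ that starts at index $\lceil s/2\rceil$, and let $\delta=\delta_{\lceil s/2\rceil}$. Put
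$$B_{il}=\rho^{\,i-l}\delta^{-\mu}P'_{il},\qquad1\le i,l\le n.$$
Summing over diagonals shows that $B$ differs from the Toeplitz matrix with symbol $f(\rho\zeta)$ by $O(\epsilon)+o(1)$ in the Euclidean operator norm.

Delete the first $\nu$ rows and the last $\nu$ columns. The symbol becomes $\zeta^{-\nu}f(\rho\zeta)$, which is continuous, nonvanishing, and of winding number zero. All sufficiently large Toeplitz sections with such a symbol have uniformly bounded inverses [5], [1, Chapter 2]. For a small fixed $\epsilon$ and large $s$, the same holds for this submatrix of $B$.

There is therefore a vector $x$ with $x_n=1$ and $|x|\lesssim1$ such that $Bx$ vanishes outside its first $\nu$ entries. The vector $v_l=\rho^{-l}x_l$ then satisfies $|v|\ge\rho^{-n}$ and $|P'v|\lesssim1$. By triangularity, $(P')^{-1}$ is a submatrix of $P^{-1}$, and the weights $b_l$ are comparable on this block. Hence $\|P^{-1}\|\gtrsim\rho^{-n}$.

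Finally, $\|A^{-1}P\|\ge1$ because $A$ and $P$ have the same first column. Therefore
$$\kappa_s^\infty(P)\ge\|P^{-1}\|/\|A^{-1}\|\gtrsim s^{-2\mu}\rho^{-\epsilon s},$$
which proves the theorem. ∎
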